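# HONEST CONFIDENCE SETS FOR THE MODE OF A BELL-SHAPED DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is bell-shaped of order $m$ if its $m$-th derivative changes sign only $m$ times. Order 1 is unimodality, and the normal, $t$, gamma, lognormal and stable densities are bell-shaped of every order. This qualitative condition is shown to control the bias that defeats the naive bootstrap for the mode. For each $2\le m\le\infty$ we construct an interval that has at least nominal coverage at every sample size, throughout the class. If the mode is nondegenerate and the density has $s$ continuous derivatives near it, $2\le s\le m$, the length is $O_P(n^{-(s-1)/(2s+1)})$. If $m=\infty$ and the density is analytic near a nondegenerate mode, it is $O_P(n^{-1/2}(\log n)^3)$. In any fixed dimension $d$, a second set is valid whenever all projections are bell-shaped of every order. Its diameter is $O_P(n^{-1/2}(\log n)^{1+d/2})$ at densities with a unique nondegenerate mode, a moment of some positive order and an exponentially decaying characteristic function. At the Cauchy density this rate, including the power of the logarithm, cannot be improved. Neither set uses any knowledge of the smoothness.

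*Key words and phrases:* Mode, honest confidence sets, bell-shaped density, adaptation, bias, bootstrap.

## 1. Introduction

The mode $\theta$ of a density $f$ is commonly estimated by maximizing a kernel density estimate (Parzen (1962)). When $f$ has $s$ derivatives, the best rate of convergence is $n^{-(s-1)/(2s+1)}$ (Romano (1988b)). A confidence interval of this length is harder to obtain, because at the best bandwidth the bias is as large as the standard deviation. Romano (1988a) showed that, for this reason, resampling from either the empirical distribution or the kernel estimate fails at that bandwidth. He restored consistency by resampling from an oversmoothed estimate, which in effect estimates $f^{(3)}(\theta)$. This is a limit theorem for each fixed density, and his simulations showed that coverage can be inaccurate and sensitive to the bandwidths. The question remains whether an automatic procedure can profit from smoothness and still guarantee its coverage.

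Call a confidence set *honest* over a class of densities if its coverage is at least $1-\alpha$ for every member of the class. One route to honesty is to assume a numerical bound on a derivative. Such a bound cannot be verified from data (Donoho (1988)). For the value of a density, Low (1997) showed that the resulting intervals cannot shrink faster when $f$ is smoother than assumed. Self-similarity conditions (Giné and Nickl (2010)) permit adaptation, but they involve further constants.

The other route is a shape restriction, which involves no constants. Honest bands and intervals for monotone, unimodal and convex curves were given by Hengartner and Stark (1995), Dümbgen (2003), Davies et al. (2009) and Cai et al. (2013). For the mode, Doss and Wellner (2019) obtained asymptotically valid intervals under log-concavity. Paul and Kuchibhotla (2025) obtained finite-sample intervals under unimodality. At a nondegenerate mode their intervals have length $n^{-1/5}$ up to a logarithm. Under unimodality alone the exponent $1/5$ cannot be improved, even when the data are normal (compare Hasminskii (1979), and see Theorem 2.4).

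In this paper we show that a stronger shape restriction removes this barrier. Write $S(u;J)$ for the number of sign changes of a function $u$ on an interval $J$, and $f_\sigma$ for the convolution of $f$ with the $N(0,\sigma^2)$ density. Define

$$\mathcal B_m=\{f:\ S(f_\sigma^{(m)};\mathbf R)\le m\ \text{ for all }\sigma>0\},\qquad \mathcal B_\infty=\bigcap_m\mathcal B_m. \tag{1.1}$$

The smoothing only serves to admit densities that are not differentiable. By Rolle's theorem, $m$ is the least possible number of sign changes, and $\mathcal B_1\supset\mathcal B_2\supset\cdots$. The class $\mathcal B_1$ consists of the unimodal densities, and $\mathcal B_2$ adds that there are only two inflections.

The members of $\mathcal B_\infty$ are known in analysis as (weakly) bell-shaped. They include all Pólya frequency densities and all extended generalized gamma convolutions (Kwaśnicki (2020)). In particular they include the normal, logistic, Gumbel, gamma, lognormal, Student and stable densities (see Bondesson (1992)), and so both populations in Romano's simulations. Kwaśnicki and Simon (2022) characterized the class. Restrictions on the sign changes of a high derivative were used for estimation by Mammen (1991).

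We show that honest intervals over $\mathcal B_3$ attain the rate $n^{-2/7}$ of the oversmoothed bootstrap, under the same local conditions. Over $\mathcal B_\infty$, a single interval attains $n^{-(s-1)/(2s+1)}$ at nondegenerate modes for every integer smoothness $s\ge2$. At nondegenerate analytic modes it comes within a power of $\log n$ of the parametric rate. In $d$ dimensions, for densities with a nondegenerate mode, a positive moment and an exponentially decaying characteristic function, the dimension affects the rate only through the power of the logarithm.

The bias is never estimated. If a derivative of $f$ exceeded all of several shifted finite-difference approximations to it, a higher derivative would have to change sign many times nearby. A bell-shaped density has too few sign changes available. Similarly, the characteristic function of a bell-shaped density, once it has fallen steeply, must continue to fall steeply.

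Section 2 contains the constructions, their properties and the lower bounds. Section 3 works out the case of three derivatives and relates it to the bootstrap. Proofs are collected in Section 4.

## 2. Main results

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $f$ on $\mathbf R^d$, and fix $\alpha\in(0,1)$. A point is a *mode* of $f$ if the essential supremum of $f$ over each of its neighborhoods equals the global essential supremum. When $d=1$, $F$ denotes the c.d.f. and $F_n$ the empirical c.d.f. For $f\in\mathcal B_1$, $\theta$ is a mode exactly when $F$ is convex to its left and concave to its right. Statements about diameters are in outer probability where necessary.

The following assumptions are used to bound diameters. They are never needed for coverage.

(A) $f$ has a unique mode $\theta$, is twice continuously differentiable near $\theta$, and has a negative definite Hessian at $\theta$.

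(B) $E|X_1|^q<\infty$ for some $q>0$, and the characteristic function satisfies $|\varphi_f(\xi)|\le C_0\exp(-a|\xi|^\gamma)$ for some $C_0,a,\gamma>0$.

The first result is deterministic.

**THEOREM 2.1.** *(Bracketing a derivative) Let $k\ge2$ and $y_{-k}<\dots<y_0=t<\dots<y_k$. Suppose $G$ has $k+1$ continuous derivatives on $[y_{-k},y_k]$, and $G^{(k+1)}$ changes sign at most $k-2$ times there. For $0\le j\le k$, let $P_j$ be the polynomial of degree at most $k$ that agrees with $G$ at $y_{j-k},\dots,y_j$. Then*

$$\min_{j}P_j''(t)\ \le\ G''(t)\ \le\ \max_jP_j''(t).$$

With $G=F$, each $P_j''(t)$ is the expectation of a kernel estimate of $f'(t)$. The theorem says that these $k+1$ estimates cannot all be biased in the same direction.

We use the nodes $y_i=t+\operatorname{sgn}(i)\,i^2h/k^2$, which span $[t-h,t+h]$. Write

$$T_j(t;G)=P_j''(t)=\int\psi_j(x-t)\,dG(x),$$

where $\psi_j$ is a step function determined by $k$, $h$ and $j$. Given $2\le m\le\infty$, the interval is built in two steps.

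*Step 1.* Let $\Delta_u^r$ be the $r$-th forward difference with step $u>0$, and put $\epsilon_n=\{\log(4/\alpha)/(2n)\}^{1/2}$. With extrema taken over $x$ and $u$, define

$$I_n=\Big[\sup\{x:\Delta_u^2F_n(x)>4\epsilon_n\},\ \inf\{x+2u:\Delta_u^2F_n(x)<-4\epsilon_n\}\Big],$$

$$J_n=\Big(\inf\{x+3u:\Delta_u^3F_n(x)<-8\epsilon_n\},\ \sup\{x:\Delta_u^3F_n(x)<-8\epsilon_n\}\Big).$$

Here $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$, and an interval with reversed endpoints is empty. Thus $I_n$ is a crude interval for the mode, and $J_n$ is a bounded interval on which the data show $f$ to be concave.

*Step 2.* For integers $2\le k\le m$ and $l\in\mathbf Z$, put

$$h=2^{-l}n^{-1/(2k+1)},\qquad w_{k,l}=\frac{\{k(k-1)\}^{-1}+1\{k=\lceil\log n\rceil\}}{6(1+|l|)^2},\qquad \lambda=\log\frac4{\alpha w_{k,l}},$$

$$c_j=\|\psi_j\|_2\Big(\frac{4\lambda}{n|J_n|}\Big)^{1/2}+\frac{\|\psi_j\|_\infty\lambda}{n}.$$

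The pair $(k,l)$ *rejects* $t$ if $[t-h,t+h]\subset J_n$ and either $T_j(t;F_n)>c_j$ for all $j$, or $T_j(t;F_n)<-c_j$ for all $j$. Let $C_n$ be the smallest interval containing the points of $I_n$ that no pair rejects.

**THEOREM 2.2.** *(An adaptive interval on the line) Let $2\le m\le\infty$ and $f\in\mathcal B_m$.*

(i) *For every $n$ and every mode $\theta$ of $f$, $P_f(\theta\in C_n)\ge1-\alpha$.*

(ii) *If* (A) *holds and $f$ has $s$ continuous derivatives near $\theta$, for an integer $2\le s\le m$, then*
$$|C_n|=O_P\big(n^{-(s-1)/(2s+1)}\big).$$

(iii) *If $m=\infty$,* (A) *holds and $f$ is analytic near $\theta$, then*
$$|C_n|=O_P\big(n^{-1/2}(\log n)^3\big).$$

Theorem 2.2 needs smoothness only near the mode. Under global smoothness the logarithm can be sharpened, and the result extends to $\mathbf R^d$. Let $\mathcal B_\infty^d$ be the class of densities on $\mathbf R^d$ whose one-dimensional projections all lie in $\mathcal B_\infty$. It contains the nondegenerate multivariate normal, $t$ and stable densities.

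Fix a smooth radial function $0\le\chi\le1$ that equals 1 on $|\xi|\le2$ and 0 on $|\xi|\ge3$. With $\varphi_n$ the empirical characteristic function, let

$$\hat f_{n,\rho}(x)=(2\pi)^{-d}\int e^{-i\xi\cdot x}\chi(\xi/\rho)\varphi_n(\xi)\,d\xi .$$

This is a kernel density estimate with bandwidth $1/\rho$. Put $\eta_n=n^{-1/2}\log n$. For a density $g$, let $\rho(g)$ be the least $\rho\in\{1,2,4,\dots\}$ such that $|\varphi_g(\xi)|\le\eta_n$ whenever $|\xi|\ge\rho$. Let

$$Z_n=E^*\sup_{|\xi|\le n}\Big|\frac1n\sum_{r=1}^n\varepsilon_re^{i\xi\cdot X_r}\Big|,$$

where $E^*$ averages over independent random signs $\varepsilon_r$. Define $D_n$ as the set of points $t$ that are a mode of some $g\in\mathcal B^d_\infty$ satisfying

$$\sup_{|\xi|\le n}|\varphi_n(\xi)-\varphi_g(\xi)|\le2Z_n+6\epsilon_n, \tag{2.1}$$

$$|\nabla\hat f_{n,\rho(g)}(t)-E_g\nabla\hat f_{n,\rho(g)}(t)|\le c(g,t). \tag{2.2}$$

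Here $c(g,t)$ is the $1-\alpha/2$ quantile of the left side of (2.2) when the sample is drawn from $g$.

**THEOREM 2.3.** *(Any dimension) Let $d\ge1$ and $f\in\mathcal B_\infty^d$.*

(i) *For every $n$ and every mode $\theta$ of $f$, $P_f(\theta\in D_n)\ge1-\alpha$.*

(ii) *If* (A) *and* (B) *hold, then*
$$\operatorname{diam}D_n=O_P\big(n^{-1/2}(\log n)^{(d+2)/(2\gamma)}\big).$$

The next theorem shows that these rates are optimal in the cases stated, even among sets that are honest only in the limit.

**THEOREM 2.4.** *(Lower bounds) Consider either of the following cases.*

(i) *$\mathcal F=\mathcal B_m$ with $2\le m<\infty$; $f\in\mathcal B_m$ satisfies* (A)*, has $m$ continuous derivatives near $\theta$, and has $f^{(m)}(\theta)\ne0$; and $r_n=n^{-(m-1)/(2m+1)}$.*

(ii) *$\mathcal F=\mathcal B^d_\infty$; $f$ is the Cauchy density, with $\varphi_f(\xi)=e^{-|\xi|}$; and $r_n=n^{-1/2}(\log n)^{1+d/2}$.*

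*Let $R_n$ be any confidence sets with $\liminf_n\inf P_g(t\in R_n)\ge1-\alpha$, the infimum being over $g\in\mathcal F$ and modes $t$ of $g$. Then for every $\varepsilon>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}P_f(\operatorname{diam}R_n\ge cr_n)\ge1-2\alpha-\varepsilon .$$

**DISCUSSION.**

2.1 *The order of bell shape.* By Theorems 2.2(ii) and 2.4(i), the optimal honest rate over $\mathcal B_m$ is exactly $n^{-(m-1)/(2m+1)}$ at each density in case (i). This holds however smooth that density may be. Each additional order therefore buys a strictly better exponent: $1/5,\ 2/7,\ 1/3,\dots$, with limit $1/2$. Since $\mathcal B_2\subset\mathcal B_1$, the case $m=2$ also gives the barrier under unimodality mentioned in Section 1.

2.2 *The parametric rate.* For normal data on the line, $D_n$ has diameter $O_P(n^{-1/2}(\log n)^{3/4})$. For Cauchy data, Theorems 2.3 and 2.4(ii) match in every dimension. In particular the class is too large to allow the rate $n^{-1/2}$ at every analytic member. The $\chi^2(4)$ density violates (B), but Theorem 2.2(iii) applies to it. The exponent 3 in that result is not claimed to be optimal.

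2.3 *Related ideas.* For monotone and convex curves, Dümbgen (2003) brackets the target between the expectations of two kernel estimates. Theorem 2.1 does this at every order, and allows sign changes at unknown places. It is an exact form of a principle found in Schaeffer (1943): an unusually large low-order derivative forces higher derivatives to oscillate. Shifted interpolation stencils are familiar in numerical analysis (Harten et al. (1987)). Step 2 is an intersection-union test (Berger (1982)), so no correction for multiplicity over $j$ is needed.

Flat-top kernels and their nearly parametric estimation rates are treated by Politis and Romano (1999). Politis (2003) chooses their bandwidth by thresholding a characteristic function. What bell shape adds is a guarantee that nothing is hidden beyond the threshold.

2.4 *Limitations.* Bell shape of high order is much stronger than unimodality. For instance, members of $\mathcal B_\infty$ are infinitely divisible, so they cannot have compact support. The coverage statements are uniform and nonasymptotic. The diameter bounds are asymptotic, for fixed $f$ and $d$, and their constants have not been optimized. The tests defining $C_n$ are explicit, but $D_n$ is defined by an infinite-dimensional feasibility problem for which we give no algorithm.

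## 3. An example

Take $k=3$ in Theorem 2.1, with equally spaced nodes $t+ih$. Let $N_i$ and $N_{-i}$ be the proportions of the sample in the $i$-th cell to the right and to the left of $t$. Two of the four stencils give the same statistic, which leaves

$$\frac{2N_{-1}-3N_{-2}+N_{-3}}{h^2},\qquad\frac{N_1-N_{-1}}{h^2},\qquad\frac{-2N_1+3N_2-N_3}{h^2}. \tag{3.1}$$

If $f$ has a continuous third derivative, their biases as estimates of $f'(t)$ are $-11/12$, $1/12$ and $-11/12$ times $h^2f^{(3)}(t)$, up to $o(h^2)$. Theorem 2.1 makes this opposition of signs exact. For any $h$, the three expectations bracket $f'(t)$ provided $f^{(3)}$ changes sign at most once on $[t-3h,t+3h]$.

If only pointwise asymptotic validity is wanted, the critical values may be taken from the ordinary bootstrap, and no shape assumption is needed.

**PROPOSITION 3.1.** *Suppose $f$ has a continuous third derivative near a mode $\theta$. Let $h=h_n$ be nonrandom, with $nh\to\infty$ and $nh^7=O(1)$. For each statistic in (3.1), with $t=\theta$, form the equal-tailed $1-\alpha$ percentile interval by resampling from $F_n$. Then the convex hull of the three intervals contains $0$ with probability at least $1-\alpha-o(1)$.*

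Thus resampling from the empirical distribution gives a valid test for the mode at the optimal order $h\asymp n^{-1/7}$, with a single bandwidth.

## 4. Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. We use three standard facts about sign changes.

- Their number cannot increase under pointwise limits.
- For a bounded function, their number cannot increase under Gaussian convolution.
- Let $z_0\le z_1\le\cdots$ be nodes in $J$, none repeated more than $r$ times, and let $G\in C^r(J)$. Then the sequence of divided differences $[z_i,\dots,z_{i+r}]G$, with zeros discarded, has at most $S(G^{(r)};J)$ sign changes.

The last fact is the variation diminishing property of B-splines. See Karlin (1968) for it and for the second.

**PROOF OF THEOREM 2.1.** Take $t=0$, and put

$$u_j=G'(0)-P_j'(0),\qquad v_j=\tfrac12\{G''(0)-P_j''(0)\}.$$

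Since $G$ may be replaced by $-G$, it suffices to rule out that all $v_j>0$. Assume they are.

For $0\le j\le k-1$, let $Y_j$ be the set of $k-1$ nonzero nodes shared by $P_j$ and $P_{j+1}$. Exactly $j$ of them are positive. Put

$$\pi_j(x)=\prod_{y\in Y_j}(x-y),\qquad \beta_j=\frac{\pi_j'(0)}{\pi_j(0)}=-\sum_{y\in Y_j}\frac1y .$$

Then $\pi_j(0)$ has sign $(-1)^j$, the $\beta_j$ are strictly decreasing, and $\beta_0>0>\beta_{k-1}$.

Let $H_j$ be the polynomial of degree at most $k$ that agrees with $G$ on $Y_j$, and in value and slope at 0. Put $s_j=\frac12\{G''(0)-H_j''(0)\}$. For $i\in\{j,j+1\}$ we have $H_j-P_i=u_i\,x\pi_j(x)/\pi_j(0)$. Hence

$$s_j=v_j-\beta_ju_j=v_{j+1}-\beta_ju_{j+1}. \tag{4.1}$$

Newton's remainder formula gives $s_j=\pi_j(0)\,[0,0,0,Y_j]G$. It also shows that $[y_{-k},\dots,y_{-1},0,0]G$ has the sign of $u_0$, and that $[0,0,y_1,\dots,y_k]G$ has the sign of $(-1)^ku_k$. Set $s_{-1}=-u_0$ and $s_k=u_k$. Then the $k+2$ consecutive divided differences of order $k+1$ on the nodes

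$$y_{-k},\dots,y_{-1},0,0,0,y_1,\dots,y_k$$

have the signs of $(-1)^js_j$, $-1\le j\le k$.

Eliminating $u_j$ from (4.1) gives

$$\beta_{j-1}s_j-\beta_js_{j-1}=(\beta_{j-1}-\beta_j)v_j>0,\qquad1\le j\le k-1. \tag{4.2}$$

Let $j_0$ be the least index with $\beta_{j_0}\le0$, so that $1\le j_0\le k-1$. From (4.2), and from (4.1) when $j=0$ or $j=k$, we obtain the following.

(a) If $0\le j<j_0$ and $s_{j-1}\ge0$, then $s_j>0$.

(b) If $j_0<j\le k$ and $s_j\ge0$, then $s_{j-1}>0$.

(c) At least one of $s_{j_0-1}$ and $s_{j_0}$ is positive.

So the indices with $s_j>0$ form a nonempty block of consecutive integers, and $s_j=0$ is possible only next to this block.

Replace any zero $s_j$ by $-1$. The new term $(-1)^js_j$ has the same sign as its neighbor in the block, so the number of sign changes of the sequence $(-1)^js_j$ is unaffected. Of the $k+1$ adjacent pairs in this sequence, all now have opposite signs except for at most two, at the ends of the block. There are thus at least $k-1$ sign changes. Hence $G^{(k+1)}$ has at least $k-1$, a contradiction. ∎

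Two lemmas are needed for Theorem 2.2. The first shows that two of the sign changes of a bell-shaped density can be located outside the window.

**LEMMA 4.1.** *Let $f\in\mathcal B_k$ with $k\ge2$. Suppose $\Delta^3_uF(x)<0$ and $\Delta^3_{u'}F(x')<0$, where $x+3u<x'$, and put $J=(x+3u,x')$. Then $S(f_\sigma^{(k)};J)\le k-2$ for all small $\sigma$, and $f\le2/|J|$ almost everywhere on $J$.*

**PROOF OF LEMMA 4.1.** For small $\sigma$ the two inequalities also hold for the c.d.f. $F_\sigma$ of $g=f_\sigma$. So $g''(z)<0$ and $g''(z')<0$ at some $z$ to the left of $J$ and some $z'$ to its right.

The function $g$ is positive, and it and all its derivatives vanish at $\pm\infty$. Therefore $g''$ is positive somewhere to the left of $z$, and so it changes sign on $(-\infty,z]$.

Suppose $g^{(r)}$ has opposite signs at $x_1<x_2\le z$. By the mean value theorem, $g^{(r+1)}$ takes the first sign somewhere in $(-\infty,x_1)$ and the second somewhere in $(x_1,x_2)$. By induction every $g^{(r)}$ with $r\ge2$ changes sign on $(-\infty,z]$, and likewise on $[z',\infty)$. Hence $S(g^{(r)};[z,z'])\le r-2$ for $2\le r\le k$.

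The case $r=k$ is the first claim. The case $r=2$ shows that $g$ is concave on $J$. A nonnegative concave function on $J$ with integral at most 1 is bounded by $2/|J|$. Now let $\sigma\to0$. ∎

The second lemma explains the quadratic spacing of the nodes. It bounds the kernels uniformly in their order.

**LEMMA 4.2.** *Let $\tau=h/k^2$. On the $i$-th cell on either side of 0, which has length $(2i-1)\tau$, we have $|\psi_j|\le11\tau^{-2}i^{-2}$ for all $j$. Consequently*

$$\|\psi_j\|_\infty\le11\tau^{-2},\qquad\|\psi_j\|_2\le C\tau^{-3/2},\qquad\|\psi_j\|_1\le44k/\tau,$$

*with $C$ an absolute constant.*

**PROOF OF LEMMA 4.2.** By scaling, take $\tau=1$ and $t=0$. Write $P_j(x)=G(0)+xQ(x)$. Then $Q$ interpolates $\{G(y)-G(0)\}/y$ at the nodes $i^2$, $1\le i\le j$, and $-r^2$, $1\le r\le k-j$. Also $P_j''(0)=2Q'(0)$.

The Lagrange polynomial $L_i$ of the node $i^2$ satisfies

$$L_i(0)=(-1)^{i-1}\mu_i,\qquad\mu_i=\frac{2\,(j!)^2}{(j-i)!\,(j+i)!}\prod_{r=1}^{k-j}\frac{r^2}{r^2+i^2}.$$

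The $\mu_i$ decrease in $i$ and are at most 2. Moreover $L_i'(0)=L_i(0)(\beta+i^{-2})$, where $-\beta$ is the sum of the reciprocals of the nonzero nodes. Thus $|\beta|\le\pi^2/6$.

The coefficient of $G(i^2)-G(0)$ in $P_j''(0)$ is therefore $2(-1)^{i-1}\mu_i(\beta i^{-2}+i^{-4})$. The value of $\psi_j$ on the $i$-th cell to the right is the sum of these coefficients from index $i$ to $j$. This sum splits into two alternating sums with decreasing terms, so its modulus is at most $4(\pi^2/6+1)i^{-2}\le11i^{-2}$. The left side follows by reflection, and the norm bounds follow by summing over cells. ∎

**PROOF OF THEOREM 2.2.** (i) The event $E=\{\|F_n-F\|_\infty\le\epsilon_n\}$ has probability at least $1-\alpha/2$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)). On $E$, each strict inequality in Step 1 gives the sign of the corresponding difference of $F$. Since $F$ is convex to the left of $\theta$ and concave to the right, $\theta\in I_n$ on $E$.

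Call $(k,l)$ *admissible* if $[\theta-h,\theta+h]$ lies in an interval $J$ as in Lemma 4.1. This property is nonrandom. We claim that for an admissible pair

$$\min_jT_j(\theta;F)\le0\le\max_jT_j(\theta;F). \tag{4.3}$$

Suppose instead that all $T_j(\theta;F)>0$. Since $F$ is continuous and $F_\sigma\to F$ uniformly, there are $b,u>0$ such that $T_j(t;F_\sigma)\ge b$ for all $j$, all $|t-\theta|\le2u$ and all small $\sigma$. Decrease $u$ so that the windows around these $t$ stay in $J$. Lemma 4.1 and Theorem 2.1 then give $f_\sigma'(t)\ge b$ for these $t$. Letting $\sigma\to0$ yields $\Delta_u^2F(\theta)\ge bu^2$, which contradicts concavity to the right of $\theta$. The other half of (4.3) is symmetric.

For an admissible pair, let $M$ be the essential supremum of $f$ on $[\theta-h,\theta+h]$. Then $\psi_j(X_1-\theta)$ has variance at most $M\|\psi_j\|_2^2$. By Bernstein's inequality, each of $\pm\{T_j(\theta;F_n)-T_j(\theta;F)\}$ exceeds

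$$\|\psi_j\|_2(2M\lambda/n)^{1/2}+\|\psi_j\|_\infty\lambda/n \tag{4.4}$$

with probability at most $e^{-\lambda}$. Apply this with the plus sign to an index attaining the minimum in (4.3), and with the minus sign to one attaining the maximum. Summed over admissible pairs, these exceptional events have probability at most $\sum\alpha w_{k,l}/2\le\alpha/2$.

On $E$, a pair with $[\theta-h,\theta+h]\subset J_n$ is admissible. Letting $J$ increase to $J_n$ in Lemma 4.1 gives $M\le2/|J_n|$, so (4.4) is at most $c_j$. Thus on $E$ no pair rejects $\theta$ unless an exceptional event occurs. This proves (i).

(ii) and (iii). Choose $\delta,\kappa>0$ so that $f$ has the assumed smoothness on a neighborhood of $U=[\theta-4\delta,\theta+4\delta]$, and $f''\le-\kappa$ on $U$. The differences $\Delta^3_\delta F(\theta-4\delta)$ and $\Delta_\delta^3F(\theta+\delta)$ are negative. Also $\Delta^2_{\delta/6}F(\theta-\delta/3)>0>\Delta^2_{\delta/6}F(\theta)$. Hence, with probability tending to one,

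$$J_n\supset(\theta-\delta,\theta+\delta),\qquad I_n\subset[\theta-\delta/3,\theta+\delta/3]. \tag{4.5}$$

It suffices to follow one pair $(k,l)$. For (ii), take $k=s$ and $l=0$. For (iii), choose $M_0$ with $\sup_U|f^{(r)}|/r!\le M_0^{r+1}$ for all $r$. Then take $k=\lceil\log n\rceil$ and a fixed $l$ with $2^{-l}\le\min\{\delta/3,1/(eM_0)\}$. In this case $h$ is bounded away from zero.

In both cases, for large $n$, $h\le\delta/3$, $\lambda$ is bounded, and $n\tau^5\ge c$. Put $r_n=(n\tau^3)^{-1/2}$. This has the order asserted in the theorem, and $r_n\le C\tau$. By Lemma 4.2 and (4.5), $c_j\le Cr_n$.

*Bias.* The functional $T_j$ is exact for polynomials of degree $k$. Subtracting from $f$ its Taylor polynomial of degree $k-1$ at $t$ gives, for $|t-\theta|\le\delta/3$,

$$|T_j(t;F)-f'(t)|\le\frac{44k}{\tau}\cdot\frac{h^k\sup_U|f^{(k)}|}{k!}.$$

The right side is $O(h^{s-1})$ in case (ii) and $O(k^3e^{-k})$ in case (iii). In both cases it is at most $Cr_n$.

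*Random error.* Let $\nu=F_n-F$. The density $f$ is bounded, being unimodal and continuous at its mode. Therefore, for all $z$ and $\rho>0$,

$$E\sup_{|y|\le\rho}|\nu(z+y)-\nu(z)|\le C(\rho/n)^{1/2}.$$

This follows by conditioning on the number of observations in $[z-\rho,z+\rho]$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality.

Consider the increment of $\nu$ over the $i$-th cell around $t$. Compare it with the increment over the same cell around $\theta$, using the last bound at both endpoints. Its supremum over $|t-\theta|\le\rho$ then has expectation at most $C\{(i\tau+\rho)/n\}^{1/2}$. The cell bounds in Lemma 4.2 do not depend on $j$. So for $\rho\ge r_n$,

$$E\sup_{|t-\theta|\le\rho}\max_j|T_j(t;\nu)|\le\frac C{\tau^2}\sum_{i\ge1}\frac1{i^2}\Big(\frac{i\tau+\rho}n\Big)^{1/2}\le Cr_n\Big(1+\frac\rho\tau\Big)^{1/2}\le C(r_n\rho)^{1/2}.$$

Let $H\ge1$. Apply Markov's inequality with $\rho=2^{i+1}Hr_n$ and sum over $i\ge0$. With probability at least $1-CH^{-1/2}$,

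$$\max_j|T_j(t;\nu)|\le\kappa|t-\theta|/2\qquad\text{whenever }|t-\theta|\ge Hr_n. \tag{4.6}$$

On $U$, $f'(t)$ has the sign of $\theta-t$ and modulus at least $\kappa|t-\theta|$. For large $H$, (4.5) and (4.6) therefore imply that our pair rejects every $t\in I_n$ with $|t-\theta|\ge Hr_n$. Thus $|C_n|=O_P(r_n)$. ∎

Theorem 2.3 rests on the following consequence of the characterization of bell-shaped functions.

**LEMMA 4.3.** *Let $g\in\mathcal B_\infty$. Then $|\varphi_g|$ is positive and nonincreasing on $(0,\infty)$. For $0<\rho_0<\rho\le\xi$,*

$$|\varphi_g(\xi)|\le|\varphi_g(\rho)|\,(\rho/\xi)^p,\qquad p=\frac{\log\{|\varphi_g(\rho_0)|/|\varphi_g(\rho)|\}}{\log(\rho/\rho_0)}-2 .$$

**PROOF OF LEMMA 4.3.** Kwaśnicki and Simon (2022, Theorem 1.3 and equation (2.2)) prove that, for $\xi\neq0$,

$$\log|\varphi_g(\xi)|=-a_0\xi^2+a_1+\int_{-\infty}^\infty\Big(\frac s{\xi^2+s^2}-\frac{1\{|s|\ge1\}}s\Big)w(s)\,ds.$$

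Here $a_0\ge0$, $sw(s)\ge0$, $\int_{|s|\ge1}|w(s)||s|^{-3}ds<\infty$, and $w-k$ changes sign at most once for each integer $k$. These sign conditions imply $w(s')\ge w(s)-1$ whenever $s'\ge s$.

Differentiating under the integral,

$$\Lambda(\xi):=-\xi\frac d{d\xi}\log|\varphi_g(\xi)|=2a_0\xi^2+\int_0^\infty\{w(\xi v)-w(-\xi v)\}\frac{2v\,dv}{(1+v^2)^2}.$$

The weight in the last integral is a probability density. Hence $\Lambda\ge0$, and $\Lambda(\xi')\ge\Lambda(\xi)-2$ for $\xi'\ge\xi>0$. The average of $\Lambda$ over $[\rho_0,\rho]$ with respect to $d\xi/\xi$ is $p+2$. So $\Lambda\ge p$ on $[\rho,\infty)$, and integration gives the bound. ∎

**PROOF OF THEOREM 2.3.** (i) We use the empirical Rademacher bound (Mohri et al. (2018), Theorem 3.3). For a class of functions with values in $[0,1]$, with probability at least $1-\delta$, no population mean exceeds the sample mean by more than twice the empirical Rademacher complexity plus $3\{\log(2/\delta)/(2n)\}^{1/2}$.

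Apply this to the functions $\{1+\cos(\xi\cdot x+b)\}/2$ with $|\xi|\le n$ and $b\in\mathbf R$. With probability at least $1-\delta$,

$$\sup_{|\xi|\le n}|\varphi_n-\varphi_f|\le2Z_n+6\{\log(2/\delta)/(2n)\}^{1/2}. \tag{4.7}$$

Taking $\delta=\alpha/2$, we see that $g=f$ satisfies (2.1) with probability at least $1-\alpha/2$. The pair $(f,\theta)$ satisfies (2.2) with probability at least $1-\alpha/2$ by definition. This proves (i).

(ii) With probability tending to one, $\max_r|X_r|\le n^{2/q}$. The sum inside $Z_n$ is then Lipschitz in $\xi$ with constant $n^{2/q}$. Hoeffding's inequality on a net of polynomial size gives $Z_n\le C(\log n/n)^{1/2}$. Now use (4.7) with $\delta=1/n$. On an event $E_n$ with $P_f(E_n)\to1$, every $g$ obeying (2.1) satisfies

$$|\varphi_n-\varphi_f|\le\eta_n/2\quad\text{and}\quad|\varphi_g-\varphi_f|\le\eta_n/2\qquad\text{on }|\xi|\le n. \tag{4.8}$$

Work on $E_n$, with $n$ large. Let $t\in D_n$, let $g$ be a corresponding density, and put $\rho=\rho(g)$. All bounds below are uniform in $(g,t)$.

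*Step 1: high frequencies.* Let $\rho_n$ be the least power of two exceeding $(a^{-1}\log n)^{1/\gamma}$. By (B) and (4.8), $|\varphi_g|\le\eta_n$ on the sphere of radius $\rho_n$. By the monotonicity in Lemma 4.3, applied to each projection, the same holds outside that sphere. So $\rho\le\rho_n$.

Fix $\rho_0\in(0,1/2]$ such that $|\varphi_f|\ge3/4$ on $|\xi|\le\rho_0$. Both $|\varphi_f|$ and $|\varphi_g|$ are at least $1/2$ on the sphere of radius $\rho_0$, and at most $2\eta_n$ on the sphere of radius $\rho$. By Lemma 4.3, both are at most $2\eta_n(\rho/|\xi|)^{p_n}$ for $|\xi|\ge\rho$, where

$$p_n=\frac{\log\{1/(4\eta_n)\}}{\log(\rho_n/\rho_0)}-2\ \ge\ \frac{c\log n}{\log\log n}.$$

Since $2^{-p_n}$ tends to zero faster than any negative power of $\log n$,

$$\int_{|\xi|\ge2\rho}|\xi|^2(|\varphi_f|+|\varphi_g|)\,d\xi\le C\eta_n\rho_n^{d+2}2^{-p_n}=o(n^{-1/2}). \tag{4.9}$$

*Step 2: localization.* By (4.9), $g$ may be taken twice continuously differentiable. Then $t$ maximizes $g$, and $\nabla g(t)=0$. Fourier inversion, (4.8) and (4.9) give

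$$\|g-f\|_\infty+\|\nabla^2\hat f_{n,\rho}-\nabla^2f\|_\infty\le C\eta_n\rho_n^{d+2}+o(1)=o(1).$$

Hence $f(t)\ge f(\theta)-o(1)$. Since $f$ is continuous, vanishes at infinity and has a unique maximizer, $|t-\theta|=o(1)$. By (A), the eigenvalues of $\nabla^2\hat f_{n,\rho}$ are below some fixed $-\kappa<0$ on the segment from $\theta$ to $t$. Thus

$$\kappa|t-\theta|\le|\nabla\hat f_{n,\rho}(t)|+|\nabla\hat f_{n,\rho}(\theta)|. \tag{4.10}$$

*Step 3: the two gradients.* Put $r_n=n^{-1/2}\rho_n^{1+d/2}$. Under any bounded density $u$, and for fixed $\rho'$ and $x$, the total variance of $\nabla\hat f_{n,\rho'}(x)$ is at most $C\|u\|_\infty\rho'^{\,d+2}/n$. By Chebyshev's inequality, $c(g,t)\le Cr_n$. By (4.9), $E_g\nabla\hat f_{n,\rho}(t)=\nabla g(t)+o(n^{-1/2})$. So (2.2) gives $|\nabla\hat f_{n,\rho}(t)|\le Cr_n$.

Similarly, (4.9) for $f$ gives $|\nabla\hat f_{n,\rho}(\theta)|\le V_n+o(n^{-1/2})$, where

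$$V_n=\sum_{\rho'\in\{1,2,4,\dots,\rho_n\}}|\nabla\hat f_{n,\rho'}(\theta)-E_f\nabla\hat f_{n,\rho'}(\theta)|.$$

The variable $V_n$ does not depend on $(g,t)$. The standard deviation bounds form a geometric series, so $E_fV_n\le Cr_n$. By (4.10), $\sup_{t\in D_n}|t-\theta|=O_P(r_n)$. ∎

**PROOF OF THEOREM 2.4.** We use the usual two-point argument. For each small $b>0$ and all large $n$, we construct $g\in\mathcal F$ with a mode $t$ such that

$$\int\frac{(g-f)^2}f\le\frac{Cb^2}n,\qquad|t-\theta|\ge cb\,r_n, \tag{4.11}$$

where $C$ and $c$ do not depend on $b$. The total variation distance between the laws of the two samples is then at most $(e^{Cb^2}-1)^{1/2}$. This is below $\varepsilon$ for small $b$. Under $f$, the set $R_n$ therefore contains both $\theta$ and $t$ with probability at least $1-2\alpha-\varepsilon-o(1)$, which proves the theorem.

*Case* (i). Let $v$ be smooth, odd and supported in $(-1,1)$, with $v'(0)=1$. Put $h=n^{-1/(2m+1)}$ and

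$$g=f+\zeta,\qquad\zeta(x)=bh^mv\{(x-\theta)/h\},$$

where $b\|v^{(m)}\|_\infty\le|f^{(m)}(\theta)|/2$. For large $n$, $g$ is a density and the first bound in (4.11) holds.

As $\sigma'\to0$, $f^{(m)}_{\sigma'}\to f^{(m)}$ uniformly near $\theta$. So for large $n$ and small $\sigma'$, the function $(f_{\sigma'}+\zeta)^{(m)}$ has everywhere the same sign as $f_{\sigma'}^{(m)}$. It thus has at most $m$ sign changes. Convolve it with the $N(0,\sigma^2)$ density and let $\sigma'\to0$. This shows that $g\in\mathcal B_m$.

Finally, $g'(\theta)=bh^{m-1}$, and $|g''|\le C$ on a fixed neighborhood of $\theta$. Since $g$ is unimodal, its modes lie at least $bh^{m-1}/C$ to the right of $\theta$. This gives (4.11).

*Case* (ii). Here $\theta=0$ and $f(x)=c_d(1+|x|^2)^{-(d+1)/2}$. Put $N=\lfloor(\log n)/10\rfloor$ and $\omega=b(nN^d)^{-1/2}$. For $s\ge0$, let $Y_s$ be binomial with $2N$ trials and success probability $e^{-s/N}$. Define

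$$B(s)=P(Y_s\ge N),\qquad Q(s)=(1-e^{-s/N})^dB(s).$$

Expanding in powers of $e^{-s/N}$ gives $Q(s)=\sum_jq_je^{-a_js}$, where for $N\ge d$,

$$1\le a_j\le3,\qquad\sum_jq_j=Q(0)=0,\qquad\sum_j|q_j|\le2^d9^N.$$

In particular $\kappa_n:=\omega\sum_j|q_j|\to0$. Set

$$g(x)=f(x)+\omega c_d\,x_1\sum_jq_j(a_j^2+|x|^2)^{-(d+1)/2}.$$

Because $\sum q_j=0$, we may subtract $(1+|x|^2)^{-(d+1)/2}$ inside the sum. This gives $|g-f|\le C\kappa_nf$. Since $g-f$ is odd in $x_1$, $g$ is a density for large $n$. The summands are conjugate Poisson kernels, so

$$\varphi_g(\xi)=e^{-|\xi|}+i\omega\Psi(\xi),\qquad\Psi(\xi)=\frac{\xi_1}{|\xi|}Q(|\xi|).$$

*The density $g$ is in $\mathcal B^d_\infty$.* By Fourier inversion, its projection on a unit vector $u$ has density

$$g_u(x)=\frac1\pi\operatorname{Re}\Big\{\frac1{1+ix}+i\omega u_1\sum_j\frac{q_j}{a_j+ix}\Big\}.$$

Therefore

$$g_u^{(k)}(x)=\frac{k!}\pi\operatorname{Re}\frac{(-i)^k\{1+W_k(x)\}}{(1+ix)^{k+1}},\qquad W_k(x)=i\omega u_1\sum_jq_j\Big(\frac{1+ix}{a_j+ix}\Big)^{k+1}.$$

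Each ratio in parentheses has modulus at most 1, and its derivative has modulus at most $2/(1+x^2)$. Once $\kappa_n\le1/4$, we have $|W_k|\le1/4$ and

$$\Big|\frac d{dx}\arg(1+W_k)\Big|\le\frac23\cdot\frac{k+1}{1+x^2}\qquad\text{for all }k\text{ and }u.$$

So the phase $-k\pi/2-(k+1)\arctan x+\arg(1+W_k)$ is strictly decreasing. As $W_k(\pm\infty)=0$, it runs from $\pi/2$ to $\pi/2-(k+1)\pi$. Its cosine changes sign exactly $k$ times, and so does the bounded function $g_u^{(k)}$. Thus $g\in\mathcal B_\infty^d$. The case $\omega=0$ shows that $f\in\mathcal B_\infty^d$ as well.

*The density $g$ is close to $f$.* Regard $Y_s$ as a pure death process on $\{0,\dots,2N\}$, with generator $Lv(z)=(z/N)\{v(z-1)-v(z)\}$. The operator $L$ has sup-norm at most 4, and it preserves the property of vanishing below $N$. With Markov's inequality this gives

$$|B^{(r)}(s)|\le4^rB(s)\le2\cdot4^re^{-s/N}.$$

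By Leibniz's rule, $|Q^{(r)}(s)|\le C\min(s,1)^{d-r}e^{-s/N}$ for $0\le r\le d$. Hence all partial derivatives of $\Psi$ of order at most $d$ are bounded by $Ce^{-|\xi|/N}$ off the origin. Those of order less than $d$ tend to zero at the origin, so the same bounds hold for the weak derivatives. By Plancherel's theorem,

$$\int\frac{(g-f)^2}f\le C\int(1+|x|^2)^d(g-f)^2\le C\omega^2N^d=\frac{Cb^2}n.$$

*The mode has moved.* We have $Q\ge0$ everywhere. On $[N/4,N/2]$ the success probability exceeds $1/2$, so $B\ge1/2$ and $Q\ge c$ there. Therefore

$$\partial_1g(0)=\frac\omega{(2\pi)^d}\int\frac{\xi_1^2}{|\xi|}Q(|\xi|)\,d\xi\ge c\,\omega N^{d+1}\ge cb\,r_n.$$

Also $\|\nabla^2g\|_\infty\le\|\nabla^2f\|_\infty+C\omega N^{d+2}\le C$. The density $g$ is continuous and vanishes at infinity, so it has a mode $t$, and $\nabla g(t)=0$. It follows that $|t|\ge|\nabla g(0)|/C\ge cb\,r_n$. This gives (4.11). ∎

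**PROOF OF PROPOSITION 3.1.** Each statistic in (3.1) is a mean of i.i.d. variables bounded by $3h^{-2}$, with variance of exact order $h^{-3}$. Since $nh\to\infty$, the ratio of the sample variance to the true variance tends to one in probability. Apply the Berry–Esseen theorem to the sample and, conditionally, to the resample. Each percentile interval then lies wholly above the expectation of its statistic with probability tending to $\alpha/2$. The same is true with "below" in place of "above". Both limits are unchanged if the expectation is shifted by $o((nh^3)^{-1/2})$.

If $f^{(3)}(\theta)\ne0$, then for large $n$ the function $f^{(3)}$ has no sign change on the window. By Theorem 2.1, one expectation is at most $f'(\theta)=0$ and one is at least 0. If $f^{(3)}(\theta)=0$, all three expectations are $o(h^2)=o((nh^3)^{-1/2})$.

In either case, the probability that all three intervals lie above 0 is at most $\alpha/2+o(1)$. So is the probability that all three lie below 0. ∎
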